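# Delay-Power Tradeoff for OFDMA Systems with Finitely Many Water Levels

Claude

*Autonomous unpublished manuscript*

*Abstract*—In this paper, we ask how many levels multi-level water-filling really needs. In the $K$-user OFDMA downlink of Lau and Cui, the delay-optimal scheduler attaches a vector of water levels to every joint queue state. We allow only $M$ such vectors, or more generally $M$ arbitrary mappings from the channel state to powers and subcarriers. When the power budget exceeds its minimum by $\delta$, the least average delay is $\Theta(1/\delta)$ for $M\le K$ and $\Theta\big(\sqrt{\log^{(M-K)}(1/\delta)/\delta}\big)$ for $M>K$. Here $\log^{(j)}$ is the $j$-fold iterated logarithm, truncated below at 1, and the constants do not depend on $M$. Thus no fixed number of water levels attains the square-root law, whereas $K+\log^*(1/\delta)$ vectors do. For the decomposed scheduler, we also find the exact leading constant for every fixed number $M\ge2$ of levels per user. Finally, for many identical users, limiting the entropy of the chosen action to $h\in[1,K]$ multiplies the delay by $\Theta(\sqrt{K/h})$.

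## I. INTRODUCTION

A transmitter can save power by letting packets wait. Let $\delta$ be the excess of the power budget over the least power needed for stability. Berry and Gallager [2] proved that the delay on a fading link is $\Omega(\delta^{-1/2})$, and came within a logarithmic factor by splitting the buffer into two regions. Neely [3] extended both bounds to the multiuser downlink. Vineeth and Mukherji [4] derived lower bounds for monotone policies by bounding stationary probabilities. Another approach, surveyed in [5], treats the problem as a Markov decision problem. For OFDMA, Lau and Cui [1] showed in this way that the optimal policy is *multi-level water-filling*: power follows the channel state information (CSI), and the water levels follow the queue state information (QSI). Their optimal scheduler has one vector of levels for each joint queue state. Their decomposed scheduler has one level for each length of each queue.

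The work closest to ours concerns arrival control in a single queue. Kim and Randhawa [6] showed that two prices come within a logarithmic factor of fully dynamic pricing. Qu and Varma [7] showed that, at regret $\delta$, policies with two arrival rates need a queue length of $\Omega(\sqrt{\log(1/\delta)/\delta})$, while fully dynamic policies attain $\Theta(\delta^{-1/2})$. These correspond to the cases $K=1$, $M\in\{2,\infty\}$ below, for which we claim no novelty. They leave three issues open.

- **The Number of Water Levels** Two levels are too few for the square-root law. Are three enough, or any other fixed number?
- **Coupled Queues** With $K$ users, one action sets $K$ service rates. Quantizing each queue separately produces exponentially many joint actions, which may be wasteful.
- **Many Users** A small set of actions may have the right order in $\delta$ and still lose a factor that grows with $K$.

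We settle these issues in the birth-death model of [1] with unlimited buffers. Theorem 1 gives the following hierarchy for heterogeneous users.

| Number of actions $M$ | Order of the optimal delay |
|---|---|
| $1,\dots,K$ | $1/\delta$ |
| $K+1$ | $\sqrt{\log(1/\delta)/\delta}$ |
| $K+2$ | $\sqrt{\log\log(1/\delta)/\delta}$ |
| $K+j$ | $\sqrt{\log^{(j)}(1/\delta)/\delta}$ |
| $K+\log^*(1/\delta)$ or more | $1/\sqrt\delta$ |

The lower bounds allow randomization, and assume neither monotonicity nor water-filling. The upper bounds are attained by a deterministic policy that looks only at the shortest queue. To our knowledge, the hierarchy is new even for one queue. Theorem 2 gives exact constants for the decomposed scheduler, and Theorem 3 addresses the dependence on $K$.

## II. SYSTEM MODELS

In this section, we describe the physical layer, the queues and the optimization problem.

### A. OFDMA Physical Layer Model

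A base station serves $K$ users on $N_F$ subcarriers.

*Assumption 1:* The CSI $\mathbf H$ is i.i.d. over slots. On each subcarrier $n$, the gains $G_{k,n}=|H_{k,n}|^2$ of the $K$ users are independent exponential variables of mean 1.

*Definition 1 (Conditional Action, after [1]):* An action $\alpha$ is a measurable map from $\mathbf H$ to powers $p_{k,n}\ge0$ and indicators $s_{k,n}\in\{0,1\}$ with $\sum_ks_{k,n}\le1$. Its mean rates and mean power are
$$R_k(\alpha)=\mathbb E\sum_ns_{k,n}\ln(1+p_{k,n}G_{k,n}),\qquad P(\alpha)=\mathbb E\sum_{k,n}p_{k,n}.$$

Let $\varphi(y)=\ln y-1+1/y$ for $y\ge1$, and $\varphi(y)=0$ otherwise. The *water-filling action* with levels $w\in(0,\infty)^K$ gives subcarrier $n$ to the user maximizing $w_k\varphi(w_kG_{k,n})$, with power $(w_k-1/G_{k,n})^+$. The optimal actions in [1, Lemma 2] have this form, with $w$ determined by the increments of the potential function.

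### B. Queue Model and Control Policy

Packets of user $k$ arrive at Poisson rate $\lambda_k>0$ and have exponential sizes of mean $\overline N_k$. Put $r_k=\lambda_k\overline N_k$. The *surplus* of an action is the vector $u(\alpha)$ with coordinates
$$u_k(\alpha)=R_k(\alpha)/r_k-1.$$

*Definition 2 (Stationary Policy):* A policy draws the action $A$ from a countable set, with a law depending only on the QSI $\mathbf Q$. The *effective surplus* $U$ is given by $U_k=u_k(A)$ if $Q_k>0$, and $U_k=-1$ if $Q_k=0$.

*Assumption 2:* The buffers are unlimited, and $\mathbf Q$ is the Markov chain whose generator is the conditional mean, given $\mathbf Q$, of
$$\mathcal LF=\sum_k\lambda_k\Big[F(\mathbf Q+\mathbf e_k)-F(\mathbf Q)+(1+U_k)\big(F(\mathbf Q-\mathbf e_k)-F(\mathbf Q)\big)\Big].\tag{1}$$

This is the birth-death kernel [1, Eq. (19)] written in continuous time. A policy is *feasible* if it has a stationary distribution with finite mean queue lengths and finite mean power. All expectations below are stationary. Finite power implies finite mean service rates, by (8) below. Hence
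$$\mathbb E[\mathcal LF]=0\quad\text{for every Lipschitz }F.\tag{2}$$
Taking $F=Q_k$ gives $\mathbb EU=0$.

The *size* of a policy is the number of actions it uses while all queues are nonempty. Leaving the other states uncounted only strengthens our lower bounds. Our constructions use no extra actions there.

*Problem 1 (Delay-Optimal Policy of Size $M$):* Let $P_{\min}$ be the infimum of $\mathbb EP(A)$ over feasible policies. For weights $\beta_k>0$, find
$$D_M(\delta)=\inf\Big\{\sum_k\frac{\beta_k}{\lambda_k}\mathbb EQ_k:\ \text{size}\le M,\ \ \mathbb EP(A)\le P_{\min}+\delta\Big\}.$$

The actions may depend on $\delta$, and $D_\infty$ is the unrestricted optimum.

For $x\ge1$, put $L_0(x)=x$, $L_{j+1}(x)=\max\{1,\ln L_j(x)\}$ and $L_\infty(x)=1$. Let $\log^*x$ be the least $j$ with $L_j(x)=1$. The Euclidean norm is $|\cdot|$. Unless stated otherwise, positive constants $c,C$ depend only on $K,N_F$ and $(\lambda_k,\overline N_k,\beta_k)_k$.

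## III. DRIFT FORMULATION

In this section, we turn the power constraint into a moment constraint on $U$.

*Lemma 1 (Power Cost of a Surplus):* There is a convex function $\Phi$ on $[-1,\infty)^K$, nondecreasing in each coordinate, with the following properties.

1. Every action satisfies $P(\alpha)\ge\Phi(u(\alpha))$.
2. Every $u$ near $0$ is the surplus of a water-filling action of power $\Phi(u)$.
3. For a positive definite matrix $S$, as $u\to0$,
$$\Gamma(u):=\Phi(u)-\Phi(0)-\nabla\Phi(0)\cdot u=u^TSu+o(|u|^2).$$

*Proof:* See Appendix A. ∎

Since $U\le u(A)$ and $\mathbb EU=0$, every feasible policy has $\mathbb EP(A)\ge\Phi(0)+\mathbb E\Gamma(U)$. A constant surplus $b\mathbf 1$ with small $b>0$ gives M/M/1 queues of mean $1/b$, at power $\Phi(0)+O(b)$. Therefore
$$P_{\min}=\Phi(0),\qquad D_1(\delta)=O(1/\delta).\tag{3}$$
Convexity and part 3 give $\Gamma(u)\ge c_0\min\{|u|^2,|u|\}$ for all $u$. Put $\eta=\delta/c_0$. Every policy that meets the budget then satisfies
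$$\mathbb E\Gamma(U)\le\delta,\qquad\mathbb E\big[|U|;\,|U|\ge t\big]\le\eta/t\quad(0<t\le1).\tag{4}$$

## IV. GENERAL SOLUTION TO THE FINITE-LEVEL PROBLEM

In this section, we derive two restrictions on the actions of any policy, and then construct a policy that meets both.

### A. Necessary Actions

Fix a policy that meets the budget, and let $B=1+\sum_k\mathbb EQ_k$. A *value* of $U$ means one taken with positive probability.

*Lemma 2 (Small Actions):* There is a constant $c_1>0$ with the following property. Suppose $s_0:=2\eta B/c_1<1$. Then $\eta B^2\ge c_1^2/4$, and for every unit vector $\theta$, some value of $U$ has $|U|<s_0$ and $\theta\cdot U>0$. In particular, at least $K+1$ values of $U$ have norm below $s_0$.

*Lemma 3 (Spacing of the Larger Actions):* Let $\mathcal N$ be the set of values of $|U|$ on the event $\{U_1<0\}$.

(a) Let $0<s<1$ and $s\le t\le1$. If $\mathcal N\cap(s,t)=\emptyset$, then for every integer $\ell\ge0$,
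$$\Pr[Q_1<\ell]\le\ell(1-s)^{-\ell}\eta/t.$$

(b) Let $0<s\le1$ and $j\ge1$. If $\mathcal N$ has at most $j-1$ points in $(s,1)$, then
$$L_j(B)\le12\max\{sB,\ \eta B^2,\ 1\}.$$

*Proof:* See Appendix B for both lemmas. ∎

*Remark 1 (Origin of the Iterated Logarithm):* An empty queue has effective surplus $-1$, which is expensive and must be rare. A milder negative surplus can make it rare, but that surplus must in turn be made rare by a still milder one. Measured in units of $1/B$, each surplus can be at most exponential in the next milder one.

### B. A Shortest-Queue Policy

Choose a large scale $T$ and an integer $1\le j\le\log^*T$. Put
$$y_i=L_{j+1-i}(T)\ \ (1\le i\le j+1),\qquad b=\frac1T,\qquad a_1=\frac{y_1}T,\qquad a_i=\frac{y_i^2}T\ \ (2\le i\le j).$$
With $\nu=\lceil2KT\rceil$, define the thresholds
$$\ell_{j+1}=0,\qquad\ell_i=\ell_{i+1}+\lceil10T/y_i\rceil\ \ (2\le i\le j),\qquad\ell_1=\ell_2+\lceil10T\rceil+K\nu.$$

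---

**Algorithm 1: Shortest-Queue Water-Filling**

· Step 1 (**Observation**): Find $m=\min_kQ_k$, and the first index $k^*$ attaining it.

· Step 2 (**Level Selection**): If $m>\ell_1$, set $u=b\mathbf 1$. Otherwise, let $i$ be the largest index in $\{1,\dots,j\}$ with $m\le\ell_i$.
 - If $i=1$, set $u_{k^*}=-2Ka_1$ and $u_k=b$ for $k\ne k^*$.
 - If $i\ge2$, set $u=-2Ka_i\mathbf 1$.

· Step 3 (**Allocation**): Apply the water-filling action with surplus $u$.

---

The algorithm uses $1+K+(j-1)=K+j$ actions. The last $j-1$ slow down all users together, so one ladder of levels protects every queue from emptying.

*Lemma 4 (Performance of Algorithm 1):* For all large $T$, uniformly in $j$, the policy is feasible and
$$\sum_k\mathbb EQ_k\le CT,\qquad\mathbb E|u(A)|^2\le\frac{CL_j(T)}{T^2},\tag{5}$$
$$\Pr[m\le\ell_i]\le2Ky_i^{-5}\quad(2\le i\le j+1).\tag{6}$$
Its average power is at most $P_{\min}+CL_j(T)/T^2$.

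*Proof:* See Appendix C. ∎

### C. The Optimal Tradeoff

*Theorem 1 (Iterated-Logarithm Law):* There are $c,C,\delta_0>0$, independent of $M$, such that for all $0<\delta\le\delta_0$ and $1\le M\le\infty$,
$$c\sqrt{\frac{L_{(M-K)^+}(1/\delta)}{\delta}}\ \le\ D_M(\delta)\ \le\ C\sqrt{\frac{L_{(M-K)^+}(1/\delta)}{\delta}}.\tag{7}$$

*Proof:* See Appendix D. ∎

*Corollary 1 (Size Needed for the Square-Root Law):* As $\delta\to0$, we have $D_{M(\delta)}(\delta)=O(D_\infty(\delta))$ if and only if $K+\log^*(1/\delta)-M(\delta)$ is bounded above.

*Proof:* Since $\log^*L_j(x)=(\log^*x-j)^+$, the quantity $L_j(x)$ is bounded exactly when $\log^*x-j$ is bounded above. ∎

*Remark 2 (Memory Does Not Help):* Let any causal rule choose from a list of $M<\infty$ actions. If its time-averaged mean backlog is bounded, the time-averaged laws of $(\mathbf Q,A)$ are tight. Each limit point satisfies (2) for bounded $F$, so it is the stationary law of a stationary policy with no larger delay or power. The lower bound in (7) therefore covers such rules.

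## V. APPLICATION TO SYSTEMS WITH EQUAL BIT RATES

In this section, we obtain sharper results when $r_k=r$ for all $k$. Let $G_{\max}$ be the largest gain on a subcarrier, and define $\bar w$ and $\rho$ by
$$N_F\,\mathbb E\ln^+(\bar wG_{\max})=Kr,\qquad\rho=\Pr[\bar wG_{\max}>1].$$
The water-filling action with levels $\bar w\mathbf 1$ serves the strongest user. It has surplus $0$ and power $P_{\min}$.

### A. Exact Constant for the Decomposed Scheduler

*Definition 3 (Decomposed Policy):* Each subcarrier goes to its strongest user. User $k$ chooses its map from CSI to powers, possibly at random, on the basis of $Q_k$ alone. Let $D^{\rm dec}_M(\delta)$ be the least delay at power $P_{\min}+\delta$ when each user has at most $M$ such maps for $Q_k>0$.

This is the structure of [1, Algorithm 2]. For $K=1$, we have $D^{\rm dec}_M=D_M$.

*Theorem 2 (Exact Cost of $M$ Water Levels):* Let $\kappa=Kr^2\bar w/(2N_F\rho)$. For each fixed $M\ge2$, as $\delta\to0$,
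$$D_M^{\rm dec}(\delta)=(2+o(1))\Big(\sum_k(\beta_k/\lambda_k)^{2/3}\Big)^{3/2}\sqrt{\frac{\kappa\,L_{M-1}(\delta^{-1/2})}{\delta}}.$$
This is attained by water levels that are nondecreasing step functions of $Q_k$.

*Proof:* See Appendix E. ∎

*Remark 3:* The decomposed policy has $M^K$ joint actions. Algorithm 1 attains the same order in $\delta$ with $K+M-1$.

### B. Many Users

The constants in Theorem 1 depend on $K$. To study this dependence, we discount the rarely used actions of the ladder by measuring entropy instead of size. Let $D^{(h)}(\delta)$ be the least delay at power $P_{\min}+\delta$ over policies with
$$-\sum_\alpha\Pr[A=\alpha]\ln\Pr[A=\alpha]\le h.$$

*Theorem 3 (Cost of Low Action Entropy):* Let the users be identical, and fix $N_F$ and the total rate $Kr$. There are absolute constants $c,C>0$ such that, for all large $K$ and all $1\le h\le K$,
$$c\sqrt{K/h}\le\liminf_{\delta\to0}\frac{D^{(h)}(\delta)}{D_\infty(\delta)}\le\limsup_{\delta\to0}\frac{D^{(h)}(\delta)}{D_\infty(\delta)}\le C\sqrt{K/h}.$$

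*Proof:* See Appendix F. ∎

*Remark 4:* A loss factor independent of $K$ requires entropy $\Omega(K)$, that is, exponentially many actions in regular use. Theorem 3 is a queueing counterpart of the rate-cost tradeoffs known for linear control systems [8].

## VI. DISCUSSIONS

The iterated logarithm grows very slowly: $\log^*(10^{100})=4$. Theorem 1 should therefore be read as a statement about diminishing returns. Action number $K+1$ changes the exponent of $\delta$, and each later action replaces the remaining factor under the square root by its logarithm.

Our results concern small $\delta$, known statistics and lossless queues. They do not address packet dropping or the online learning studied in [1]. We have also not determined the exact constant in (7) for $K\ge2$.

## VII. SUMMARY

We determined, up to constants independent of $M$, the delay-power tradeoff of a $K$-user OFDMA downlink restricted to $M$ conditional actions. At least $K+1$ actions are needed to improve on delay $1/\delta$. Each further action adds one iteration of the logarithm, until the square-root law is reached at about $K+\log^*(1/\delta)$ actions. We also found the exact constants for the decomposed scheduler, and the order of the loss from limited action entropy.

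## APPENDIX A: PROOF OF LEMMA 1

Let $G_1,\dots,G_K$ be the gains on one subcarrier. Since $\max_{p\ge0}\{w\ln(1+pg)-p\}=w\varphi(wg)$, every action satisfies
$$w\cdot R(\alpha)-P(\alpha)\le\Psi(w):=N_F\,\mathbb E\max_kw_k\varphi(w_kG_k)\qquad(w\ge0).\tag{8}$$
Equality holds for the water-filling action with levels $w$. The function $\Psi$ is convex and superlinear. Define
$$\Phi(u)=\sup_{w\ge0}\Big\{\sum_kw_kr_k(1+u_k)-\Psi(w)\Big\}.$$
This function is finite, convex and nondecreasing, and (8) gives part 1.

The derivative of $w\varphi(wg)$ in $w$ is $\ln^+(wg)$, and ties at a positive value have probability zero. So on $(0,\infty)^K$, the gradient of $\Psi$ is the rate vector of the water-filling action:
$$\partial_k\Psi(w)=N_F\int_1^\infty(\ln y)\,\frac{e^{-y/w_k}}{w_k}\prod_{i\ne k}\big(1-e^{-Y_i/w_i}\big)\,dy,\tag{9}$$
where $Y_i>1$ solves $\varphi(Y_i)=(w_k/w_i)\varphi(y)$. Because $\varphi(Y)\le Y-1$ and $\varphi'(Y)=(Y-1)/Y^2$,
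$$\frac{\partial Y_i}{\partial\ln w_k}=-\frac{\partial Y_i}{\partial\ln w_i}=\frac{\varphi(Y_i)}{\varphi'(Y_i)}\in[0,Y_i^2].\tag{10}$$
Each factor of the product in (9) thus has $w$-derivatives bounded uniformly in $y$, locally in $w$. By dominated convergence, $\Psi$ is $C^2$.

Fix a box $[w_-,w_+]^K$ with $w_->0$. On the event $\{G_k>1/w_-,\ G_i<1/w_+\ \forall i\ne k\}$, the maximum in (8) equals $w_k\varphi(w_kG_k)$, whose second derivative is $1/w_k$. These $K$ events are disjoint and have positive probability. Elsewhere the maximum is convex in $w$. Hence $\nabla^2\Psi$ is positive definite.

Raising $w_k$ from $0$ to $\varepsilon$ increases $\Psi$ by $o(\varepsilon)$. The supremum defining $\Phi(0)$ is therefore attained at an interior point $w^*$, with $\partial_k\Psi(w^*)=r_k$. By the inverse function theorem, the equations $\partial_k\Psi(w)=r_k(1+u_k)$ have a $C^1$ solution $w(u)$ near $u=0$. This proves part 2. Finally, $\partial_k\Phi(u)=r_kw_k(u)$, which gives part 3 with
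$$S=\tfrac12\operatorname{diag}(r_k)\,J^{-1}\operatorname{diag}(r_k),\qquad J=\nabla^2\Psi(w^*).\tag{11}$$

## APPENDIX B: PROOFS OF LEMMAS 2 AND 3

*Lemma 2.* Let $Z=\sum_k\theta_kQ_k/\lambda_k$ and $F(z)=\sqrt{B^2+z^2}$. The event $\mathcal E=\{\sum_kQ_k\le2B\}$ has probability at least $1/2$. On it, $F''\ge c/B$ between $Z$ and each $Z+\theta_k/\lambda_k$. Use this for the arrival terms of (1) on $\mathcal E$, and convexity for all other terms. We get
$$\mathcal LF(Z)\ge-F'(Z)\,\theta\cdot U+\frac{c}{B}\mathbf 1_{\mathcal E}.$$
Since $|F'|\le1$ and $\mathbb EU=0$, (2) yields $\mathbb E(\theta\cdot U)^+\ge c_1/B$, uniformly in $\theta$.

By (4), the event $|U|\ge s_0$ contributes at most $\eta/s_0=c_1/(2B)$. Hence
$$\mathbb E\big[(\theta\cdot U)^+;\,|U|<s_0\big]\ge c_1/(2B).$$
This gives the required value of $U$. It also gives $s_0\ge c_1/(2B)$, that is, $\eta B^2\ge c_1^2/4$. The last claim holds because any $K$ vectors in $\mathbb R^K$ lie in some half-space $\{v:\theta\cdot v\le0\}$.

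*Lemma 3(a).* Let $\pi$ be the law of $Q_1$, with $\pi(-1)=0$. Applying (2) to $\mathbf 1\{Q_1\ge q\}$ gives
$$\pi(q-1)=\mathbb E[1+U_1;\,Q_1=q]\tag{12}$$
for $q\ge1$. Both sides vanish for $q=0$.

By hypothesis, $-U_1\le s$ unless $|U|\ge t$. Thus
$$(1-s)\pi(q)\le\pi(q-1)+\mathbb E\big[|U|;\,|U|\ge t,\ Q_1=q\big].$$
By (4), the last terms sum over $q$ to at most $\eta/t$. Iterating gives $\pi(q)\le(1-s)^{-q-1}\eta/t$. Now sum over $q<\ell$.

*Lemma 3(b).* Choose $s=t_0\le t_1\le\dots\le t_j=1$ so that the list contains $\mathcal N\cap(s,1)$. If $t_i\le1/2$, apply (a) with $\ell=\lceil2B\rceil\le3B$. Since $\Pr[Q_1<\ell]\ge1/2$ and $(1-t_i)^{-1}\le e^{2t_i}$,
$$t_{i+1}B\le6\eta B^2e^{6t_iB}.$$
If $t_i>1/2$, then $t_{i+1}\le2t_i$. In both cases, the numbers $x_i=\max\{t_iB,\eta B^2,1\}$ satisfy
$$12x_{i+1}\le72x_ie^{6x_i}\le e^{12x_i}.$$
As $B\le x_j$, applying $L_1$ a total of $j$ times gives $L_j(B)\le12x_0$.

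## APPENDIX C: PROOF OF LEMMA 4

Since $j\le\log^*T$, we have $1<y_2\le e^{y_1}$ and $y_{i+1}=e^{y_i}$ for $i\ge2$. Consequently,
$$y_i\ge e^{i-2}\ \ (i\ge2),\qquad\sum_{i\ge2}y_i^{-1}<2,\qquad\ell_1\le CT,$$
$$b\le a_1\le\dots\le a_j\le\frac{\ln^2T}{T},\qquad a_i(\ell_i-\ell_{i+1})\ge10y_i.$$
For large $T$, the actions exist by Lemma 1. Their service rates are positive and bounded, so the chain is irreducible. We write $u=u(A)$.

*Step 1: Stability and backlog.* Put
$$d(q)=\max\{-K,\ \min\{1,(q-\ell_1)/\nu\}\}.$$
Define $g\ge0$ by $g(\ell_1)=0$ and $g(q)-g(q-1)=d(q)$. Let $V=\sum_kg(Q_k)/\lambda_k$ and $d_k=d(Q_k)$. Since $d(0)<0$ and $U\le u$, (1) gives
$$\mathcal LV\le\frac K\nu-\sum_kU_kd_k\le\frac b2-\sum_ku_kd_k.$$
Let $I=\mathbf 1\{\max_kQ_k\ge\ell_1+\nu\}$. We check that $\sum_ku_kd_k\ge bI$ in each case of the algorithm.

- If $m>\ell_1$, every $d_k$ is positive, and one of them equals 1 when $I=1$.
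- If $i=1$, then $d_{k^*}=\min_kd_k\le0$. The sum is at least $(2Ka_1-(K-1)b)|d_{k^*}|+bI\ge bI$.
- If $i\ge2$, then $d_{k^*}=-K$, so $\sum_kd_k\le-1$. The sum is at least $2Ka_i\ge b$.

Thus $\mathcal LV\le b/2-bI$. The jumps of $V$ are bounded, and $V\le CT$ when $I=0$. Therefore
$$\mathcal L(V^2)\le2V\mathcal LV+C\le-bV+C'.$$
We use the Foster-Lyapunov criterion [9] in the following form. Suppose an irreducible chain with bounded rates satisfies $\mathcal LW\le-f+C'$, where $W,f\ge0$ and $f$ has finite sublevel sets. Then the chain is positive recurrent and $\mathbb Ef\le C'$.

Here this gives $\mathbb EV\le C'T$. Since $q\le\ell_1+\nu+g(q)$, the first bound in (5) follows.

*Step 2: Short queues are rare.* Fix $1\le i\le j$. Put $a=a_i$ and $z_k=(1+a)^{\ell_i-Q_k}$. Then
$$\mathcal L\sum_k\frac{z_k}{\lambda_k}=a\sum_kz_k\Big(U_k+\frac a{1+a}\Big)\le a\sum_kz_k(u_k+a).$$
We always have $u_k\le a$. If $m>\ell_i$, the right side is at most $2Ka^2$. If $m\le\ell_i$, then $u_{k^*}\le-2Ka$ and $z_{k^*}=\max_kz_k$, so it is at most $-a^2z_{k^*}$.

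By (2), $\mathbb E[z_{k^*};\,m\le\ell_i]\le2K$. Hence
$$\Pr[m\le\ell_{i+1}]\le2K(1+a)^{-(\ell_i-\ell_{i+1})}\le2Ke^{-5y_i}\le2Ky_{i+1}^{-5}.$$
This proves (6). In particular, $\Pr[m=0]\le2KT^{-5}$.

*Step 3: Power.* We split $\mathbb E|u|^2$ into three parts.

- Coordinates equal to $b$ contribute at most $K/T^2$.
- Since $\mathbb EU_k=0$ and $U_k\le b$, the action of level 1 with $k^*=k$ has probability at most $b/(2Ka_1)$. The negative coordinates of these $K$ actions contribute at most $2K^2a_1b=2K^2y_1/T^2$.
- By (6), the levels $i\ge2$ contribute at most $CT^{-2}\sum_{i\ge2}y_i^4y_i^{-5}\le C'T^{-2}$.

As $y_1=L_j(T)$, this completes (5). Finally, $0\le\mathbb Eu_k=\mathbb E[u_k-U_k]\le2\Pr[m=0]$. Therefore
$$\mathbb EP(A)-P_{\min}=\nabla\Phi(0)\cdot\mathbb Eu+\mathbb E\Gamma(u)\le CL_j(T)/T^2.\tag{13}$$

## APPENDIX D: PROOF OF THEOREM 1

*Upper bound.* For $M\le K$, use (3). For $M=K+j$ with $1\le j\le\infty$, take $T=C_1\sqrt{L_j(1/\delta)/\delta}$ with a large constant $C_1$. For small $\delta$, uniformly in $j$, this $T$ is large and at most $1/\delta$. Run Algorithm 1 with $\min\{j,\log^*T\}$ in place of $j$. By Lemma 4, the delay is $O(T)$ and the excess power is at most $CL_j(1/\delta)/T^2\le\delta$.

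*Lower bound.* The delay is at least $c(B-1)$, so it suffices to bound $B$. If $s_0\ge1$, then $B\ge c/\delta$, which is enough for every $M$.

Otherwise, Lemma 2 gives $\eta B^2\ge c_1^2/4$, which settles $M=\infty$. Let $M$ be finite. A value of $U$ with norm below 1 occurs only when all queues are nonempty, so there are at most $M$ such values. At least $K+1$ of them have norm below $s_0$. Hence $j=M-K\ge1$, and at most $j-1$ norms lie in $(s_0,1)$. Lemma 3(b) gives
$$L_j(B)\le C\eta B^2.$$
For small $\delta$ we have $B\ge\delta^{-1/3}$, so $L_1(1/\delta)\le3L_1(B)$. For $x,x'\ge1$, the inequality $x\le3x'$ implies $L_1(x)\le3L_1(x')$. By induction, $L_j(1/\delta)\le3L_j(B)$. Thus $B^2\ge cL_j(1/\delta)/\delta$, with $c$ independent of $j$.

## APPENDIX E: PROOF OF THEOREM 2

Each user forms a one-queue system with $\Psi(w)=(N_F/K)\,\mathbb E[w\varphi(wG_{\max})]$. Here $\Psi'(\bar w)=r$ and $\Psi''(\bar w)=N_F\rho/(K\bar w)$. As in Appendix A, $\Gamma(u)=(\kappa+o(1))u^2$. Lemmas 2 and 3 apply to this system, and the minimum powers of the users add up to $P_{\min}$.

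Put $j=M-1$ and $y=L_j(\delta^{-1/2})$, which tends to infinity. We show that the least mean length of one queue at excess power $\delta$ is
$$(2+o(1))\sqrt{\kappa y/\delta}.\tag{14}$$
The theorem then follows by splitting the budget as $\sum_k\delta_k\le\delta$. For the lower bound, use $L_j(\delta_k^{-1/2})\ge y$ and Hölder's inequality. For the upper bound, take $\delta_k$ proportional to $(\beta_k/\lambda_k)^{2/3}$.

Fix $\varepsilon\in(0,1)$, and put $\delta'=\delta/\kappa$.

*Upper bound.* In this appendix, let $y_i=L_{j+1-i}(\delta^{-1/2})$. Then $y_1=y$, and $y_{i+1}=e^{y_i}$ for small $\delta$. Set
$$b=(1-\varepsilon)\sqrt{\delta'/y},\qquad a_1=\sqrt{\delta'y},\qquad a_i=y_i\sqrt{\delta'}\ \ (2\le i\le j),$$
$$\ell_{j+1}=0,\qquad\ell_i=\ell_{i+1}+\lceil y_i/a_i\rceil.$$
Use surplus $b$ above $\ell_1$, surplus $-a_i$ on $(\ell_{i+1},\ell_i]$, and surplus $-a_j$ at $0$. This is nondecreasing in the queue length, and so is the water level.

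By (12), $\pi(q-1)=(1+u(q))\pi(q)$ for $q\ge1$. It follows that
$$\pi(\ell_1)\le b,\qquad\pi(\ell_{i+1})\le be^{-y_i}=b/y_{i+1},\qquad\Pr[\ell_{i+1}<Q\le\ell_i]\le\pi(\ell_i)/a_i.$$
Thus $\pi(0)\le b\sqrt\delta=o(\delta)$, and
$$\mathbb Eu^2\le b^2+a_1b+(j-1)b\sqrt{\delta'}+\pi(0)=(1-\varepsilon+o(1))\delta'.$$
All surpluses tend to zero. As in (13), the excess power is $(\kappa+o(1))\mathbb Eu^2+O(\pi(0))\le\delta$. The mean queue length is at most
$$\ell_1+1+\frac1b=\Big(1+\frac1{1-\varepsilon}+o(1)\Big)\sqrt{y/\delta'}.$$

*Lower bound.* We may assume $\eta B^2=O(y)$, since otherwise there is nothing to prove. Then $s_0\to0$ and $s_0B=O(y)$. Lemma 2 gives $B\ge c\delta^{-1/2}$, and hence
$$L_{j-1}(B)\ge ce^y.\tag{15}$$
It also shows that $U$ has a positive value $b$, and that its negative value $-a$ closest to zero has $a<s_0$.

First, $b$ is the only nonnegative value. Otherwise $j\ge2$, and $\mathcal N$ has at most $j-2$ points in $(a,1)$. Lemma 3(b) would then give $L_{j-1}(B)=O(y)$, contradicting (15).

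Next, let $t$ be the least point of $\mathcal N\cup\{1\}$ above $a$. We claim that $tB\ge ce^y$. If $t=1$, this follows from (15). If $t<1$, at most $j-2$ points of $\mathcal N$ lie in $(t,1)$, and the claim follows from (15) and Lemma 3(b).

Put $\ell=\lfloor\min\{(1-\varepsilon)y/a,\ 2B\}\rfloor$. Since $a\to0$, Lemma 3(a) gives
$$\Pr[Q<\ell]\le\frac{2\eta B^2}{tB}\,e^{(1-\varepsilon+o(1))y}\longrightarrow0.$$
By Markov's inequality, $\ell$ cannot equal $\lfloor2B\rfloor$. Therefore $\ell=\lfloor(1-\varepsilon)y/a\rfloor$ and $a\ge(1-\varepsilon)y/(2B)$.

Every negative value of $U$ is at most $-a$, so convexity of $\Gamma$ gives
$$\delta\ge\frac{\Gamma(-a)}a\,\mathbb EU^-=(\kappa+o(1))\,a\,\mathbb EU^-.$$
In particular, $\Pr[U<0]\le\mathbb EU^-/a=O(\delta/a^2)=O(1/y)$. Hence $\mathbb EU^-=\mathbb EU^+=(1-o(1))b$, and $ab\le(1+o(1))\delta'$.

Finally, (12) and $U\le b$ imply $\Pr[Q\ge q+1]\ge\Pr[Q\ge q]/(1+b)$. Summing the tail probabilities and using the inequality of arithmetic and geometric means,
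$$\mathbb EQ\ge\Pr[Q\ge\ell]\Big(\ell+\frac1b\Big)\ge(1-o(1))\Big(\frac{(1-\varepsilon)y}a+\frac a{\delta'}-1\Big)\ge(2-o(1))\sqrt{\frac{(1-\varepsilon)y}{\delta'}}.$$
Letting $\varepsilon\to0$ in both bounds proves (14).

## APPENDIX F: PROOF OF THEOREM 3

Let $\sigma$ be the least eigenvalue of $S$. We show that, for $1\le h\le\infty$ and small $\delta$, the least total backlog with action entropy at most $h$ is within absolute constant factors of
$$K^2\sqrt{\frac{\sigma}{\delta\min\{h,K\}}}.\tag{16}$$
The delay is proportional to the total backlog, so this proves the theorem.

*Step 1: For large $K$, $\operatorname{tr}S\le2K\sigma$.* By symmetry, the matrix $J$ in (11) has eigenvalue $J_0=N_F\rho/(K\bar w)$ on $\mathbf 1$, and eigenvalue $J_0-KJ_{12}$ on its orthogonal complement. Differentiate (9) using (10), substitute $y=\bar wg$, and use $\ln y\le y$. This gives
$$0\le-J_{12}\le2N_F\bar w\int_0^\infty g^3e^{-2g}(1-e^{-g})^{K-2}dg\le\frac{2N_F\bar w\,\mathbb EG_{\max}^3}{K(K-1)}.$$
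The last step holds because $K(K-1)e^{-2g}(1-e^{-g})^{K-2}$ is the density of the second largest gain.

Since $G_{\max}/\ln K\to1$ in $L^3$, the equation defining $\bar w$ gives $\bar w\ln K\to e^{Kr/N_F}>1$, where $Kr$ is fixed. Thus $\rho\to1$ and $|J_{12}|/J_0=O(\ln K/K)$. The claim follows from $\operatorname{tr}S=K\sigma(1+|J_{12}|/J_0)$.

From now on, $K$ is fixed and $\delta\to0$.

*Step 2: Upper bound.* It suffices to treat $h\le K$. Let $v(q)$ be the surplus chosen by Algorithm 1 for a single queue, with $j=\log^*T$. For one queue, the constants in (5) are absolute, so
$$\mathbb EQ\le CT,\qquad\mathbb Ev^2\le C/T^2,\qquad\mathbb Ev=O(T^{-5}).$$
By (6) and $y_i\ge e^{i-2}$, the level index has a geometrically bounded tail. So $v(Q)$ has entropy at most an absolute constant $C_0\ge1$.

Put $\zeta=h/(4C_0K)$. With probability $\zeta$, use the surplus $(v(Q_1),\dots,v(Q_K))/\zeta$. Otherwise, use surplus $0$. These actions exist for large $T$. The mean service rate of queue $k$ is $\lambda_k(1+v(Q_k))$, so the queues are independent copies of the single queue.

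The action entropy is at most $\ln2+\zeta KC_0\le h$. By independence and Step 1, the excess power is at most
$$(1+o(1))\frac{C\operatorname{tr}S}{\zeta T^2}+O(T^{-5})\le\frac{3CK\sigma}{\zeta T^2}.$$
Choose $T$ so that the right side equals $\delta$. The total backlog is at most $CKT$, which has the order (16).

*Step 3: Lower bound.* Fix a policy that meets the budget. For each action of positive probability, put $t_\alpha^2=2\ln(4/\Pr[A=\alpha])$. Then $\mathbb Et_A^2\le2h+2\ln4\le5h$. Define
$$\mathcal C=\{\xi\in\{\pm1\}^K:\ |\xi\cdot u(\alpha)|\le t_\alpha|u(\alpha)|\ \text{ for all }\alpha\}.$$
By Hoeffding's inequality, a uniform sign vector violates constraint $\alpha$ with probability at most $\Pr[A=\alpha]/2$. So $\mathcal C$ contains at least half of all sign vectors.

The function $N(x)=\max_{\xi\in\mathcal C}\xi\cdot x$ is a seminorm bounded by $\|x\|_1$. Let $Z$ be a standard Gaussian vector. Its signs are independent of its absolute values, so $\mathbb EN(Z)\ge\frac12\mathbb E\|Z\|_1\ge K/3$. Put
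$$F(x)=\int_1^4\mathbb EN(x+\sqrt s\,Z)\,ds.$$
The gradient of $F$ lies in $3\operatorname{conv}\mathcal C$. Its derivatives of orders one to three are bounded in terms of $K$ alone, since it is a Gaussian smoothing of a $\sqrt K$-Lipschitz function. By the heat equation, its Laplacian satisfies
$$\Delta F(x)=2\,\mathbb E[N(x+2Z)-N(x+Z)]\ge2K/3-4\|x\|_1.$$

Now let $T=(12/K)\sum_k\mathbb EQ_k$, so that $\mathbb E\Delta F(\mathbf Q/T)\ge K/3$. Uniformly over policies, $T\to\infty$ by Theorem 1, and $\mathbb E|U|\to0$ by (4). Apply (2) to $TF(\mathbf Q/T)$. Since the arrival rates are equal, Taylor expansion gives
$$\mathbb E[U\cdot\nabla F(\mathbf Q/T)]=\frac{\mathbb E\Delta F(\mathbf Q/T)}T+O\Big(\frac1{T^2}+\frac{\mathbb E|U|}T\Big)\ge\frac K{4T}.\tag{17}$$

Choose $\varepsilon\in(0,1)$ such that $\Gamma(u)\ge\sigma|u|^2/2$ for $|u|\le\varepsilon$. On the event $|U|\le\varepsilon$, no queue is empty. There $U=u(A)$, and hence
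$$U\cdot\nabla F\le3|U|\min\{t_A,\sqrt K\}.$$
Apply the Cauchy-Schwarz inequality on this event, and use both parts of (4). For small $\delta$, the left side of (17) is at most
$$3\sqrt{2\delta/\sigma}\,\sqrt{\min\{5h,K\}}+3\sqrt K\,\eta/\varepsilon\le10\sqrt{\delta\min\{h,K\}/\sigma}.$$
Thus the total backlog $KT/12$ is at least $1/480$ times (16).
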